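# Limits of Random Projection for Discrete-Choice Models with Long-Tailed Market Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiong and Shum estimate choice models with $d$ alternatives after compressing the data by a random $k\times d$ matrix whose entries are nonzero with probability $1/s$. We determine how much *any* estimator can learn from the compressed data. We assume i.i.d. Gaussian covariates, error-free market shares that decay like $j^{-\gamma}$, and two-sided bounds on own-utility elasticities. When $k$ and $s$ are powers of $d$ and the number of markets $n$ is at most polynomial, the minimax squared error is

$$\min\left\{1,\ \frac1{nk}\left(\frac{d}{\max\{k,s\}}\right)^{\rho}\right\},\qquad \rho=\min\{1,(2\gamma-1)_+\},$$

up to a factor $d^{o(1)}$. The lower bound holds in a logit model. A semiparametric estimator that uses $\gamma$ attains it. Under Zipf's law ($\gamma=1$) with a fixed number of markets, the threshold for consistency is $k=d^{1/2+o(1)}$. In the corresponding logit model, the projected cyclic monotonicity criterion does no better than a coin toss at separating the true coefficients from their negatives, even with $k=d^{0.99}$.

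## 1. Introduction

Random projection makes a large choice set small. Chiong and Shum (2016) multiply the covariates and shares of each market by one random $k\times d$ matrix, and then minimize the violations of cyclic monotonicity in the compressed data. They prove convergence to the uncompressed solution as $k$ grows. Their motivation is the Johnson–Lindenstrauss Lemma, in which the required $k$ does not depend on $d$.

This leaves two questions. How small can $k$ be before the compressed data stop identifying the coefficients in a statistical sense? And does the cyclic monotonicity criterion work down to that point? We answer both for Gaussian covariates and long-tailed, error-free shares.

Our first result is a lower bound for all estimators in the logit model with arbitrary product intercepts. Cap the market shares at the share whose rank is roughly $\max\{k,s\}$, and let $N$ be the expected inverse Herfindahl index of the capped shares. With at most polynomially many markets, the squared error is at least a constant times $\min\{1,d/(nkN)\}$. This holds even though the data contain no noise and the researcher knows the projection matrix and the intercepts.

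Our second result shows that the bound is sharp, up to $d^{o(1)}$, over a semiparametric class of models with power-law shares and bounded elasticities. The estimator that attains it caps the largest shares using only their projections.

Our third result shows that the cyclic monotonicity criterion can need polynomially more rows. With a fixed number of markets and a dense projection, it fails in the power-law logit model for $k$ polynomially below $d^{\rho}$. The best estimator needs only about $d^{\rho/(1+\rho)}$ rows.

The rate also reverses the usual ranking of projection matrices. The choice $s=1$ minimizes the variance of projected distances. For estimating the coefficients in our class, it is polynomially worse than a sufficiently sparse matrix whenever $\gamma>1/2$.

### 1.1. Related Literature

The closest work is Chiong and Shum (2016), which builds on the inequalities of Shi, Shum and Song (2018). It gives no lower bound on $k$. McFadden (1978) and Fox (2007) instead estimate from subsets of the alternatives.

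Larsen and Nelson (2017) and Alon and Klartag (2017) give optimal bounds for preserving distances and inner products of worst-case point sets. These do not limit an estimator that exploits a choice model. Statistical limits of projection are known for Gaussian mean models (Pakrooh et al., 2015), least squares (Pilanci and Wainwright, 2016), and features of Gaussian distances (Sao, 2026). In the first of these, projection retains on average a fraction $k/d$ of the Fisher information. That calculation has no analogue here, because one uncompressed logit market with known intercepts reveals the coefficients exactly. Reeves (2016) and Reeves, Xu and Zadik (2019) treat non-Gaussian signals by second-moment methods, with Gaussian matrices and, for their information bounds, additive noise.

We instead bound a score by Gaussian integration by parts, a device from Malliavin calculus used in statistics by Gobet (2001). The new step is to construct a perturbation that moves the projected utilities while holding the projected shares fixed, and to bound its cost by a Herfindahl index.

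The ingredients of our estimator are known. Subtracting large coordinates before estimating an inner product is the skimmed sketch of Ganguly, Garofalakis and Rastogi (2004). We locate those coordinates by medians, as in Charikar, Chen and Farach-Colton (2004). Cormode and Muthukrishnan (2005) study sketches of Zipf data. Recovering an index from a covariance with Gaussian regressors goes back to Brillinger (1982). Our contribution on this side is to show that their combination matches the lower bound.

Section 2 sets out the model, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. Proofs are in the appendices.

## 2. Modeling Framework

In market $i=1,\dots,n$, the $d\times b$ covariate matrix $X^{(i)}$ gives mean utilities $u^{(i)}=X^{(i)}\beta$. Here $b\ge2$ is fixed and $\|\beta\|=1$. An agent picks the alternative $j$ that maximizes $u_j+\epsilon_j$. The shocks are independent of the covariates, have the same joint distribution in every market, and produce ties with probability zero. The market shares are $p^{(i)}=p(u^{(i)})$, where $p(\cdot)$ is the choice probability function.

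**Assumption 1 (Design).** The entries of $X^{(1)},\dots,X^{(n)}$ are i.i.d. $N(0,1)$. Independently, the $k\times d$ matrix $R$ has i.i.d. entries equal to $\pm\sqrt s$ with probability $1/(2s)$ each and zero otherwise, where $s\ge1$. The researcher observes $R$ and $(RX^{(i)},Rp^{(i)})_{i\le n}$.

These are the matrices of Chiong and Shum. Apart from the covariate means, the covariate design is that of their simulations.

The *logit model with weights* $a_j>0$ has $p_j(u)=a_je^{u_j}/\sum_la_le^{u_l}$. We write $\ell=\log d$ and $k\vee s=\max\{k,s\}$.

### 2.1. Long-Tailed Demand

Fix $\gamma>0$. The *power-law weights* are $a_j=j^{-\gamma}/\sum_{l\le d}l^{-\gamma}$. Let $\Lambda=\exp(\ell^{3/4})$, which is $d^{o(1)}$.

**Definition 1.** The class $\mathcal M_\gamma$ consists of the random utility models whose choice probabilities are continuously differentiable and satisfy:

1. $\Lambda^{-1}p_j(1-p_j)\le\partial p_j/\partial u_j\le\Lambda p_j$ for all $j$ and $u$.
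2. For some fixed labeling of the products, unknown to the researcher, $\Lambda^{-1}a_j\le p_j(u)\le\Lambda a_j$ for all $j$ with probability at least $1-\exp(-\ell^{5/4})$ when $u\sim N(0,I)$.

The function $p$ is the gradient of the convex social surplus function, so its Jacobian $J$ is symmetric and positive semidefinite. The off-diagonal entries of $J$ are nonpositive and its rows sum to zero. Hence

$$\sum_l|J_{jl}|=2J_{jj},\qquad 0\le x^\top Jx\le2\sum_jJ_{jj}x_j^2. \tag{1}$$

For large $d$, the class contains every nested logit model with $p(0)=a$ and dissimilarity parameters in $[\lambda,1]$, for fixed $\lambda>0$ and arbitrary nests. Indeed, $p_j(1-p_j)\le J_{jj}\le p_j/\lambda$ in these models, so (1) gives $|\log(p_j(u)/a_j)|\le2\|u\|_\infty/\lambda$. In particular, it contains the logit model with power-law weights.

**Assumption 2 (Growth).** As $d\to\infty$, $k=d^{\kappa+o(1)}$, $s=d^{\alpha+o(1)}$ and $1\le n\le d^\nu$, for fixed $0<\kappa<1$, $0\le\alpha<1$ and $\nu>0$.

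## 3. Limits of Random Projection

### 3.1. A Lower Bound for All Estimators

We begin with an inequality for a fixed matrix. Let $\bar R$ be $R$ with a row of ones appended. Let $P$ be the orthogonal projection onto the row space of $R$, and let $\Pi=\Pi(u)$ be the orthogonal projection onto the row space of $\bar R\operatorname{diag}(p(u))$. Put

$$\mathcal I(u)=\operatorname{tr}(\Pi P)+\sum_j\Pi_{jj}P_{jj},\qquad \pi=\Pr\nolimits_u\big(\|\Pi P\|^2>0.99\big).$$

**Proposition 1 (Information inequality).** *Consider a logit model with any positive weights and i.i.d. $N(0,1)$ covariates. Let $R$ be any fixed matrix such that $\bar R$ has full row rank. If two unit coefficient vectors are at angle $\varphi$, the total variation distance between the corresponding laws of the compressed data is at most*

$$C\varphi\sqrt{n\,(\mathbb E\,\mathcal I+k^2\pi)}+n\pi,$$

*where $C$ is universal.*

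The projected covariates record movements of $u$ in the range of $P$. To first order, the projected shares record only movements in the range of $\Pi$. The proposition says that information about $\beta$ requires these two spaces to overlap.

For random matrices, the overlap is controlled by market concentration.

**Definition 2 (Capped number of products).** If $p_{(m)}$ is the $m$-th largest share, let

$$N_m(p)=\frac{\big(\sum_j\min\{p_j,p_{(m)}\}\big)^2}{\sum_j\min\{p_j,p_{(m)}\}^2}.$$

This number lies between $m$ and $d$.

**Theorem 1 (Lower bound).** *Consider a logit model with any positive weights, under Assumption 1. Suppose that $m=\lceil(k\vee s)\ell^4\rceil\le d$, $n\le d^\nu$ and $d\ge d_0(\nu)$. Then every estimator, including one that uses the weights, satisfies*

$$\sup_{\|\beta\|=1}\Pr\left(\|\hat\beta-\beta\|^2\ge c\min\Big\{1,\frac{d}{nk\,\mathbb EN_m(p)}\Big\}\right)\ge\frac13,$$

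*where $c>0$ is universal.*

### 3.2. The Capped Estimator

Theorem 1 suggests correlating the covariates with capped shares. The shares have already been mixed by $R$, so the cap must be applied indirectly. For the power-law weights, write

$$A_m=\sum_{j\ge m}a_j,\qquad B_m^2=\sum_{j\ge m}a_j^2 .$$

Fix $0<\varepsilon<\kappa/5$. If $\kappa>\alpha$, require also $2\varepsilon<\kappa-\alpha$. Set

$$m=\lceil(k\vee s)d^{-4\varepsilon}\rceil,\qquad t=B_m/\sqrt m,\qquad \eta=d^{-\varepsilon}. \tag{2}$$

For each market we compute a vector $\psi$ that stands in for $R_0\min\{p,t\}$, where $R_0$ consists of rows of $R$. Minima and positive parts act coordinatewise.

*Sparse case ($\kappa\le\alpha$).* Let $R_0=R$. Obtain $\psi$ by truncating each entry of $Rp$ to $[-\sqrt s\,t,\sqrt s\,t]$.

*Dense case ($\kappa>\alpha$).* Let $R_0$ be the first $\lceil k/2\rceil$ rows. Let $h_*$ be the least integer with $2^{h_*}t\ge1$, and put $t_h=2^{h_*-h}t$. Divide the remaining rows into $h_*$ rounds, each with $\lceil\ell^2\rceil$ disjoint blocks of $g$ rows, taking $g$ as large as possible.

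Start from $x_0=0$. In round $h$, let $\hat q$ be the coordinatewise median, over the blocks $R_*$ of that round, of $g^{-1}R_*^\top(R_*p-R_*x_{h-1})$. Update

$$x_h=x_{h-1}+\big(\hat q-(1+\eta)t_h\big)_+ .$$

After the last round, set $\psi=R_0p-R_0\min\{x_{h_*},1\}$.

**Definition 3 (Capped estimator).** The estimator $\hat\beta$ is the unit vector in the direction of $\sum_i(R_0X^{(i)})^\top\psi^{(i)}$, or any unit vector if this sum is zero.

The estimator takes $O(kd)$ operations per market. It uses $\gamma$, but neither the distribution of the shocks nor the identities of the large products.

### 3.3. Convergence

Let

$$\rho=\min\{1,(2\gamma-1)_+\},\qquad \Delta=\frac1{nk}\Big(\frac d{k\vee s}\Big)^\rho .$$

**Theorem 2 (Minimax rate).** *Let Assumptions 1 and 2 hold, and let $\varepsilon$ be as in Section 3.2. With suprema taken over $\mathcal M_\gamma$ and $\|\beta\|=1$:*

1. *For large $d$, every estimator has $\ \sup\Pr\big(\|\hat\beta-\beta\|^2\ge d^{-\varepsilon}\min\{1,\Delta\}\big)\ge1/3$. This already holds in the logit model with power-law weights.*
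2. *The capped estimator has $\ \sup\Pr\big(\|\hat\beta-\beta\|^2>d^{10\varepsilon}\Delta\big)\to0$.*

We compare this with the criterion of Chiong and Shum. Take any nonempty family of cycles $(i_1,\dots,i_L,i_{L+1}=i_1)$ of distinct markets, with $L\ge2$, and define

$$Q(\theta)=\sum_{\text{cycles}}\Big[\sum_{l=1}^L\big(RX^{(i_{l+1})}\theta-RX^{(i_l)}\theta\big)\cdot Rp^{(i_l)}\Big]_+^2 .$$

**Theorem 3 (Failure of the projected criterion).** *Consider the logit model with power-law weights under Assumptions 1 and 2, with $n\ge2$ and $\beta$ fixed. Suppose that*

$$\kappa<\rho\,\big(1-(\alpha-\kappa)_+\big).$$

*Let $\Theta$ be any fixed nonempty closed set of unit vectors $\theta$ with $\theta\cdot\beta>0$. Then*

$$\limsup_{d\to\infty}\ \Pr\Big(\min_{\Theta}Q<\min_{-\Theta}Q\Big)\le\frac12 .$$

Taking $\Theta=\{\beta\}$, the projected criterion prefers $\beta$ to $-\beta$ no more often than a coin would. Taking $\Theta$ to be a spherical cap, its minimizers cannot be confined, with probability tending to one, to any fixed angle below $90^\circ$ from $\beta$. Without compression, $Q(\beta)=0<Q(-\beta)$ almost surely, because the logit surplus is strictly convex modulo common shifts of utility.

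## 4. Examples

Fix $n\ge2$. By Theorem 2, consistent estimation over $\mathcal M_\gamma$ is possible when $\kappa>\kappa_*$ and impossible when $\kappa<\kappa_*$, where

$$\kappa_*=\min\Big\{\frac{\rho}{1+\rho},\ \rho(1-\alpha)\Big\}.$$

By Theorem 3, the cyclic monotonicity criterion fails for $\kappa<\kappa_{\rm CM}=\min\{\rho,\ \rho(1-\alpha)/(1-\rho)\}$, read as $1$ when $\rho=1$. The table gives these exponents for the two matrices that Chiong and Shum use.

| Share decay | $\kappa_*$, $s=1$ | $\kappa_{\rm CM}$, $s=1$ | $\kappa_*$, $s=\sqrt d$ | $\kappa_{\rm CM}$, $s=\sqrt d$ |
|---|---|---|---|---|
| $\gamma=2/3$ | $1/4$ | $1/3$ | $1/6$ | $1/4$ |
| $\gamma=3/4$ | $1/3$ | $1/2$ | $1/4$ | $1/2$ |
| $\gamma\ge1$ | $1/2$ | $1$ | $1/2$ | $1$ |

Sparsity can also substitute for markets. With $\gamma=1$ and $k=d^{1/4}$, the threshold number of markets is $d^{1/2+o(1)}$ when $s=1$, and $d^{1/4+o(1)}$ when $s=\sqrt d$.

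Chiong and Shum (2016, Appendix D) consider $k$ and $s$ of order $\sqrt d$, after rescaling the covariates to bounded length. A common rescaling shrinks both criteria without changing how either ranks parameter values. Theorem 3 shows that, for $\gamma>3/4$, projection at this size can destroy even the ranking of $\beta$ against $-\beta$. For $3/4<\gamma<1$, the capped estimator is consistent on the same compressed data.

## 5. Conclusion

For Gaussian covariates and long-tailed demand, what survives random projection is governed by the concentration of shares after the largest $k\vee s$ have been capped. This gives the minimax exponent and shows a polynomial loss from using the projected cyclic monotonicity criterion.

The results concern exponents. The $d^{o(1)}$ factors can be large at practical sizes. We have not treated sampling error in shares, non-Gaussian covariates, or adaptation to unknown $\gamma$.

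## Appendix A. Auxiliary Lemmas

Matrix norms are the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The vector $x_H$ equals $x$ on $H$ and zero elsewhere, and $R_j$ is column $j$ of $R$. The positive constants $c,C$ may change between lines.

We write $f\lesssim g$ for $f\le d^{o(1)}g$, and $f\approx g$ if this holds in both directions. A subscript $p$ means that the relation holds with probability tending to one. A probability is *negligible* if it decays faster than every power of $d$. All such statements are uniform over $\mathcal M_\gamma$ and $\beta$.

**Lemma 1** (Gaussian integration by parts; Nualart, 2006, Section 1.3). *Let $u\sim N(0,I_d)$, let $f:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and put $\delta(f)=u\cdot f-\operatorname{div}f$. Then $\mathbb E[g\,\delta(f)]=\mathbb E[f\cdot\nabla g]$ for locally Lipschitz $g$ with $g$ and $\nabla g$ square integrable. Moreover,*

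$$\mathbb E\,\delta(f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2 .$$

**Lemma 2.** *Let $R$ be as in Assumption 1.*

*(a) For a row $r$ and a fixed matrix $\Gamma$, $\ \mathbb E\,r^\top\Gamma r=\operatorname{tr}\Gamma$ and $\operatorname{Var}(r^\top\Gamma r)\le2\|\Gamma\|_F^2+s\sum_j\Gamma_{jj}^2$.*

*(b) Let $w\in[0,1]^d$ be fixed, with $\|w\|_1\ge(k\vee s)\ell^4/5$. For large $d$, with probability at least $1-e^{-c\ell^2}$,*

$$\max_j\|R_j\|^2\le(k\vee s)\ell^2,\qquad 0.99\|w\|_1I\preceq\sum_jw_j\bar R_j\bar R_j^\top\preceq1.01\|w\|_1I .$$

*Proof.* (a) Since $\mathbb Er_j^4=s$, the variance equals $\sum_{j\ne l}\Gamma_{jl}(\Gamma_{jl}+\Gamma_{lj})+(s-1)\sum_j\Gamma_{jj}^2$.

(b) Put $L_0=(k\vee s)\ell^2$. The variable $\|R_j\|^2/s$ is binomial with mean $k/s$. Hence $\Pr(\|R_j\|^2>L_0)\le(ek/L_0)^{L_0/s}\le e^{-\ell^2}$.

Replace $\bar R_j$ by zero on this event. The modified column has squared norm at most $2L_0$. By sign symmetry its second-moment matrix is diagonal, with entries in $[1-se^{-\ell^2},1]$.

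We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of dimension $k+1$ and norm at most $2L_0$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. For $0<x<1$, the spectrum of the sum lies in $[(1-x)\mu_-,(1+x)\mu_+]$ except with probability $2(k+1)e^{-x^2\mu_-/(6L_0)}$. Apply this with $x=0.005$. ∎

**Lemma 3.** *For the power-law weights and $1\le m\le d/2$,*

$$A_m^2/B_m^2\approx d\,(m/d)^\rho\ge m .$$

*Changing $m$ by a factor $d^{o(1)}$ within this range changes $a_m$, $A_m$ and $B_m$ by factors $d^{o(1)}$. If $\gamma>1/2$, then $B_m\approx\sqrt m\,a_m$.*

*Proof.* Comparison with an integral gives $\sum_{j=m}^dj^{-x}\approx\max\{m^{1-x},d^{1-x}\}$ for fixed $x>0$. Take $x=\gamma$ and $x=2\gamma$. ∎

## Appendix B. Proofs for Section 3.1

### Proof of Proposition 1

Let $U=(RR^\top)^{-1/2}R$, so that $UU^\top=I$ and $P=U^\top U$. Let $D=\operatorname{diag}(a_je^{u_j})$ and $z(u)=\bar RD\mathbf 1$. The pair $(RX,Rp)$ is a function of $(UX,z)$, so we may assume that the latter is observed. The Jacobian of $z$ is $\bar RD$, whose row space is the range of $\Pi$.

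*Step 1: a perturbation that fixes $z$.* Put $F=\Pi U^\top$ and $M=UF$, so that $\|M\|=\|\Pi P\|^2$. Where $\|M\|<1$, define

$$W=(I-P)F(I-M)^{-1},\qquad V=U^\top-W .$$

Then $UW=0$ and $\Pi W=F(I-M)(I-M)^{-1}=F$. Therefore

$$UV=I,\qquad \bar RDV=0. \tag{3}$$

The matrix $Y=D\bar R^\top$ satisfies $\partial_jY=e_je_j^\top Y$. Differentiating $\Pi=Y(Y^\top Y)^{-1}Y^\top$ gives

$$\partial_j\Pi=(I-\Pi)e_je_j^\top\Pi+\Pi e_je_j^\top(I-\Pi).$$

Hence $\|\partial_jF\|_F\le2\|U\Pi e_j\|+\sqrt{\Pi_{jj}P_{jj}}$, and so $\sum_j\|\partial_jF\|_F^2\le8\mathcal I$. Also $\|F\|_F^2\le\mathcal I\le2k$ and $\|F\|\le1$. On $\{\|M\|\le0.995\}$ the product rule now yields

$$\|W\|_F^2+\sum_j\|\partial_jW\|_F^2\le C\mathcal I . \tag{4}$$

Let $\chi(u)$ equal one when $\|M\|\le0.99$, equal zero when $\|M\|\ge0.995$, and be linear in $\|M\|$ in between. Almost everywhere,

$$\|\nabla\chi\|^2\le C\mathcal I\,\mathbf 1\{\|M\|>0.99\}. \tag{5}$$

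The fields $\chi W$ and $\chi V$, extended by zero, are bounded and Lipschitz.

*Step 2: the score of one market.* Choose coordinates so that the two coefficient vectors are $\beta_0$ and $\beta_\varphi$, where $\beta_\omega=(\cos\omega,\sin\omega,0,\dots,0)$. The last $b-2$ columns of $UX$ are independent of the other data and carry no information. Under $\beta_\omega$, the other data have the law of

$$O_\omega=\big(y\cos\omega-y'\sin\omega,\ \ y\sin\omega+y'\cos\omega,\ \ z(u)\big).$$

Here $u\sim N(0,I_d)$, $y=Uu$, and $y'\sim N(0,I_k)$ is independent of $u$.

Let $h$ be smooth with compact support, and write $h(O_\omega)=g(y,y',z)$. Then

$$\partial_\omega h(O_\omega)=y\cdot\nabla_{y'}g-y'\cdot\nabla_yg .$$

By (3), $y'\cdot\nabla_yg$ is the derivative of $u\mapsto g(Uu,y',z(u))$ in the direction $Vy'$. Integrate the first term by parts in $y'$ and the second in $u$. With $V_l$ and $W_l$ denoting columns, we obtain

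$$\frac{d}{d\omega}\mathbb E[\chi h(O_\omega)]=\mathbb E[h(O_\omega)S],$$

$$S=\sum_{l=1}^ky'_l\big(\chi y_l-\delta(\chi V_l)\big)=\sum_{l=1}^ky'_l\big(\delta(\chi W_l)+(U\nabla\chi)_l\big).$$

Lemma 1, (4), (5) and $\mathcal I\le2k$ give $\mathbb ES^2\le C(\mathbb E\mathcal I+k^2\pi)$.

*Step 3: $n$ markets.* Let $\mu_\omega$ be the joint law of the $n$ observations weighted by $\prod_i\chi(u^{(i)})$. The difference between the true law and $\mu_\omega$ is a positive measure of mass at most $n\pi$. Applying Step 2 to each market gives

$$\frac d{d\omega}\int h\,d\mu_\omega=\mathbb E\Big[h\sum_iS^{(i)}\prod_{l\ne i}\chi(u^{(l)})\Big].$$

The terms $S^{(i)}\prod_{l\neq i}\chi(u^{(l)})$ are orthogonal, because given the utilities they are linear in independent centered vectors $y'^{(i)}$. For $|h|\le1$, the derivative is therefore at most $\sqrt{n\mathbb ES^2}$ in absolute value. Integrate over $[0,\varphi]$ and take the supremum over $h$. ∎

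### Proof of Theorem 1

Keep the notation above. Let $\tau$ be the $m$-th largest diagonal entry of $D$, and let $D_\tau=\operatorname{diag}(\min\{D_{jj},\tau\})$. Let $H_+$ and $H_-$ index the $\lfloor d/4\rfloor$ largest and smallest diagonal entries of $D$.

*Step 1: a good event.* Except with probability $de^{-cd}$,

$$\min_{H_+}D_{jj}\ge2\max_{H_-}D_{jj}. \tag{6}$$

To see this, note that if (6) fails, then for some $l$ at least $d/2$ of the other numbers $\log D_{jj}$ lie in $[\log D_{ll},\log D_{ll}+\log2]$. Given $u_l$, they fall there independently, each with probability at most $\log2/\sqrt{2\pi}<0.3$. Hoeffding's inequality and a union bound give the claim.

Conditionally on $u$, apply Lemma 2(b) with the four weight vectors $\mathbf 1$, $\mathbf 1_{H_+}$, $\mathbf 1_{H_-}$ and $D_\tau^2\mathbf 1/\tau^2$. Let $\mathcal E$ be the event that (6) and all these conclusions hold. Then $\Pr(\mathcal E^c)\le e^{-c\ell^2}$, and $\bar R$ has full row rank on $\mathcal E$.

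*Step 2: the two spaces are separated on $\mathcal E$.* Every unit vector $v$ in the row space of $\bar R$ has $\|v_{H_\pm}\|\in[0.49,0.51]$. Consider the 3-Lipschitz function

$$f(v)=1.9\|v_{H_-}\|-\|v_{H_+}\|.$$

It is at least $0.42$ on unit vectors in the range of $P$. By (6) it is nonpositive on the range of $\Pi$, since $2(0.49/0.51)>1.9$. Unit vectors in the two ranges are thus at distance at least $0.14$. It follows that $\|\Pi P\|^2\le(1-0.14^2/2)^2<0.99$.

*Step 3: the overlap.* On $\mathcal E$ we have $P\preceq(2/d)R^\top R$. Hence

$$\sum_j\Pi_{jj}P_{jj}\le\frac{4km}d,\qquad \operatorname{tr}(\Pi P)\le\frac2d\|\Pi R^\top\|_F^2 .$$

Let $H=\{j:D_{jj}>\tau\}$, so that $|H|<m$. Let $D_0$ be $D$ with the entries in $H$ set to zero. For any $r$, the vector $\Pi r$ is the shortest solution $w$ of $\bar RDw=\bar RDr$. One solution is

$$w=r_H+D^{-1}D_\tau^2\bar R^\top(\bar RD_\tau^2\bar R^\top)^{-1}\bar RD_0r .$$

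Since $\|D^{-1}D_\tau\|\le1$ and $\bar RD_\tau^2\bar R^\top\succeq0.99\operatorname{tr}(D_\tau^2)I$, summing over the rows $r$ of $R$ gives

$$\|\Pi R^\top\|_F^2\le2\sum_{j\in H}\|R_j\|^2+\frac{3\|\bar RD_0R^\top\|_F^2}{\operatorname{tr}D_\tau^2}\qquad\text{on }\mathcal E.$$

Given $u$, the sum over $H$ has mean at most $km$. Taking expectations entry by entry gives

$$\mathbb E_R\|\bar RD_0R^\top\|_F^2\le k(\operatorname{tr}D_0)^2+k(s+k)\operatorname{tr}D_0^2 .$$

Now $0\preceq D_0\preceq D_\tau$ and $(\operatorname{tr}D_\tau)^2/\operatorname{tr}D_\tau^2=N_m(p)\ge m\ge k\vee s$. Therefore $\mathbb E[\mathcal I\,\mathbf 1_{\mathcal E}]\le Ck\,\mathbb EN_m(p)/d$.

*Step 4: testing.* Average Proposition 1 over $R$, using Jensen's inequality and $\mathcal I\le2k$ off $\mathcal E$. Bound the distance by one when $\bar R$ is rank deficient. The laws of the observations, now including $R$, are at total variation distance at most

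$$C\varphi\sqrt{nk\,\mathbb EN_m(p)/d}+(n+1)e^{-c\ell^2}.$$

This is at most $1/3$ when $\varphi^2=c'\min\{1,d/(nk\,\mathbb EN_m(p))\}$ and $c'$ is small. Under one of the two coefficient vectors, any estimator then errs by at least $\|\beta_0-\beta_\varphi\|/2\ge\varphi/4$ with probability at least $1/3$. ∎

## Appendix C. Proof of Theorem 2

### Part 1

Take the power-law logit model and $m=\lceil(k\vee s)\ell^4\rceil$. On the event in Definition 1(2), the capped shares have sum at most $\Lambda(ma_m+A_m)\lesssim A_m$. Their sum of squares is at least $B_m^2/\Lambda^2$. Since $N_m\le d$ always, Lemma 3 gives $\mathbb EN_m(p)\lesssim d((k\vee s)/d)^\rho$. Apply Theorem 1.

### Part 2

Now let $m,t,\eta$ be as in (2). Write $A=A_m$, $B=B_m$ and $\bar p=\min\{p,t\}$. We may assume $\Delta\le d^{-9\varepsilon}$, since otherwise $d^{10\varepsilon}\Delta>4$ for large $d$. Lemma 3 gives

$$(k\vee s)B^2\lesssim d^{4\varepsilon}A^2,\qquad \frac{dB^2}{nk}\lesssim d^{4\varepsilon}\Delta A^2. \tag{7}$$

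Call a market *typical* if the share bounds in Definition 1(2) hold and $\|u\|_\infty\le\ell$. All markets are typical except with negligible probability. Negligible events do not affect the moment bounds below, because $t\ge d^{-C}$ and the variables involved have polynomially bounded moments.

Put $m'=2\Lambda^2m$. In a typical market,

$$\|\bar p\|_1\le mt+\Lambda A\lesssim A,\qquad \|\min\{p,t'\}\|^2\le m't'^2\quad\text{for all }t'\ge t. \tag{8}$$

*Step 1: capped shares retain a signal.* We have $\bar p\cdot u=\operatorname{div}\bar p+\delta(\bar p)$, where $\operatorname{div}\bar p=\sum_jJ_{jj}\mathbf 1\{p_j<t\}$ almost everywhere.

Note that $t\ge a_{2m}$. In a typical market, every $j\ge j_0=\lceil2m(2\Lambda)^{1/\gamma}\rceil$ has $p_j\le a_{2m}/2$. Thus $\operatorname{div}\bar p\ge A_{j_0}/(2\Lambda^2)\gtrsim A$.

By Lemma 1, (1) and (8),

$$\mathbb E\delta(\bar p)^2\le(1+4\Lambda^2)\,\mathbb E\|\bar p\|^2\lesssim B^2\lesssim A^2/m .$$

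Since $m$ grows polynomially, Markov's inequality gives

$$\frac1n\sum_i\bar p^{(i)}\cdot u^{(i)}\gtrsim_pA. \tag{9}$$

*Step 2: the procedure applies the cap.* Let $r$ be a row of $R_0$ and $\psi(r,u)$ the corresponding entry of $\psi$. Put $q(u)=\mathbb E_r[\psi(r,u)r]$. In the dense case, $\mathbb E_r$ and $\mathbb E_u$ hold the rows outside $R_0$ fixed. We claim that, except with negligible probability,

$$|q_j-\bar p_j|\le2\eta\bar p_j\quad\text{for all }j. \tag{10}$$

*Sparse case.* Put $K=\sqrt s\,t$ and $Z=\sum_{l\ne j}r_lp_l$. Averaging over $r_j$ shows that $2\sqrt s\,q_j$ is the expected length of

$$[Z-\sqrt s\,p_j,\ Z+\sqrt s\,p_j]\cap[-K,K].$$

This length is at most $2\sqrt s\,\bar p_j$. It is at least $2(1-\eta)\sqrt s\,\bar p_j$ when $|Z|\le\eta K$. By (8), at most $m'$ shares exceed $t$. A union bound over those products and Chebyshev's inequality for the others give

$$\Pr\nolimits_r(|Z|>\eta K)\le\frac{m'}s+\frac{m'}{\eta^2s}\lesssim d^{-2\varepsilon}.$$

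This is eventually below $\eta$, which proves (10).

*Dense case.* Here $\psi=r\cdot q$ with $q=p-\min\{x_{h_*},1\}$, so $\|q\|_\infty\le1$ always. We show by induction that $q_h=p-x_h$ satisfies

$$\min\{p,t_h\}\le q_h\le\min\{p,(1+2\eta)t_h\}. \tag{11}$$

This holds at $h=0$, because $t_0\ge1$. Suppose it holds at $h-1$. Round $h$ uses fresh rows, so each block estimates each coordinate of $q_{h-1}$ without bias. By (8), the variance is at most

$$\big(\|q_{h-1}\|^2+s\|q_{h-1}\|_\infty^2\big)/g\le16(m'+s)t_h^2/g .$$

Since $h_*=O(\ell)$, we have $g\approx k$. The variance is then $o(\eta^2t_h^2)$ by the choice of $\varepsilon$. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give $\|\hat q-q_{h-1}\|_\infty\le\eta t_h$, except with probability $de^{-c\ell^2}$. On that event,

$$\min\{q_{h-1},t_h\}\le q_h\le\min\{q_{h-1},(1+2\eta)t_h\}.$$

This proves (11), and $h=h_*$ gives (10).

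*Step 3: moments.* Let $Y(r,u)=\psi(r,u)\,(r\cdot u)$ and $\mu(r)=\mathbb E_uY$. We claim

$$\mathbb E\psi^2\lesssim d^{4\varepsilon}B^2,\qquad \mathbb EY^2\lesssim d^{1+4\varepsilon}B^2,\qquad \mathbb E\operatorname{Var}_r\mu\lesssim d^{4\varepsilon}A^2. \tag{12}$$

The last bound is needed because all markets share one matrix.

*Dense case.* By (8) and (10), $\mathbb E\psi^2=\mathbb E\|q\|^2\lesssim B^2$. Lemma 2(a) gives $\mathbb E_rY^2\le(3\|u\|^2+s\|u\|_\infty^2)\|q\|^2$, which yields the second bound.

Finally, $\mu(r)=r^\top\Gamma r$ with $\Gamma=\mathbb E_u[qu^\top]$. Bessel's inequality gives $\|\Gamma\|_F^2\le\mathbb E_u\|q\|^2$. The third bound follows from Lemma 2(a) and (7).

*Sparse case.* The first two bounds follow from $|\psi|\le K$ and $K^2\le d^{4\varepsilon}B^2$. For the third, integration by parts gives

$$\mu(r)=\mathbb E_u\big[\mathbf 1\{|r\cdot p|<K\}\,r^\top Jr\big]\ge0 .$$

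Split $r=r_H+r_T$, with $H=\{j<m\}$ and $T=H^c$. Put $\mu_T=\mathbb E_u[r_T^\top Jr_T]$. Integrating by parts only in the term containing $r_T\cdot u$, and using the Cauchy–Schwarz inequality for $J\succeq0$, gives

$$\mu\le K\|r_H\|+\mathbb E_u\big[\mathbf 1\{|r\cdot p|<K\}\,r^\top Jr_T\big]\le K\|r_H\|+\sqrt{\mu\mu_T}.$$

Hence $\mu\le2K\|r_H\|+\mu_T$. By (1) and Definition 1, $\mu_T\lesssim\sum_{j\ge m}a_jr_j^2$. Therefore, by (7),

$$\mathbb E\mu^2\lesssim K^2m+A^2+sB^2=A^2+2sB^2\lesssim d^{4\varepsilon}A^2 .$$

*Step 4: the direction.* Let $R_0$ have $k_0$ rows, and put $v=(nk_0)^{-1}\sum_i(R_0X^{(i)})^\top\psi^{(i)}$. Then $\beta\cdot v$ is the average of $Y$ over rows and markets.

The centered terms $Y-q\cdot u$ are uncorrelated across rows. Two terms with the same row and different markets have expected product $\mathbb E\operatorname{Var}_r\mu$. By (12) and (7),

$$\mathbb E\Big(\beta\cdot v-\frac1n\sum_iq^{(i)}\cdot u^{(i)}\Big)^2\lesssim A^2\Big(\frac{d^{4\varepsilon}}k+d^{8\varepsilon}\Delta\Big)\lesssim d^{-\varepsilon}A^2 .$$

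By (8) and (10), $|(q-\bar p)\cdot u|\lesssim d^{-\varepsilon}A$ in every market, except with negligible probability. Together with (9), this gives $\beta\cdot v\gtrsim_pA$.

The matrices $X^{(i)}(I-\beta\beta^\top)$ are independent of $R$ and of the utilities, and hence of all the $\psi^{(i)}$. Given $R$ and the utilities, the component $v_\perp$ of $v$ orthogonal to $\beta$ has mean squared length

$$\frac{b-1}{(nk_0)^2}\sum_i\|R_0^\top\psi^{(i)}\|^2\lesssim_p\frac{d^{1+4\varepsilon}B^2}{nk}\lesssim d^{8\varepsilon}\Delta A^2 .$$

Here we used $\|R_0\|^2\le1.01d$ from Lemma 2(b), together with (12) and (7). Consequently,

$$\|\hat\beta-\beta\|^2\le\frac{\|v_\perp\|^2}{(\beta\cdot v)^2}\lesssim_pd^{8\varepsilon}\Delta. \qquad∎$$

## Appendix D. Proof of Theorem 3

Let $\zeta=\rho(1-(\alpha-\kappa)_+)-\kappa>0$. Positivity of $\zeta$ forces $\gamma>1/2$. Put

$$m_0=\lceil s/k\rceil,\quad m_1=\lceil m_0d^{\zeta/2}\rceil,\quad H=\{j<m_1\},\quad T=H^c,\quad \Omega=\sqrt{kd}\,B_{m_0}.$$

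Lemma 3 gives

$$kA_{m_0}\approx d^{-\zeta/2}\Omega,\qquad km_1\lesssim d^{1-\zeta/2},\qquad B_{m_1}\lesssim d^{-c}B_{m_0}. \tag{13}$$

The criterion depends on the data only through the vectors $G_{il}=(RX^{(i)})^\top Rp^{(l)}$. We write it as $Q_G$ and compare $G$ with a conditionally centered Gaussian array.

*Step 1: approximation.* In each market let $Z=\sum_ja_je^{u_j}$, $\bar Z=\mathbb E[Z\mid u_H]$ and $p^\circ=(Z/\bar Z)p_H$. The vector $p^\circ$ depends only on $u_H$. Let $X_T$ be $X$ with the rows in $H$ set to zero, and define $G^*_{il}=(RX_T^{(i)})^\top Rp^{\circ(l)}$. We claim that, for some $c_0>0$,

$$\max_{i,l}\|G_{il}-G^*_{il}\|\le d^{-c_0}\Omega\quad\text{with probability tending to one.} \tag{14}$$

The columns $R_j$ with $j<m_0/\ell$ all vanish with probability at least $1-2/\ell$. We may therefore delete those coordinates from $p_H$ when bounding $Rp_H$. What remains has norm $\lesssim_pB_{m_0}$.

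Let $x$ be a column of $X^{(i)}$ and let $p=p^{(l)}$. Apply Lemma 2(a) and Chebyshev's inequality, conditionally on the covariates:

$$\begin{aligned}
|Rx\cdot Rp_T|&\lesssim_p kA_{m_0}+\sqrt{kd}\,B_{m_1},\\
|Rx_H\cdot Rp_H|&\lesssim_p\big(k\sqrt{m_1}+\sqrt{k(m_1+s)}\big)B_{m_0},\\
|Rx_T\cdot Rp_H|&\lesssim_p\Omega .
\end{aligned}$$

By (13) and $\alpha<1$, the first two bounds are at most $d^{-c}\Omega$. Also $\bar Z\approx_p1$ and $\mathbb E(Z-\bar Z)^2\le CB_{m_1}^2$, so $|Z/\bar Z-1|\lesssim_pd^{-c}$. This proves (14).

*Step 2: nondegeneracy.* Let $Y$ be the $k\times n$ matrix with columns $Rp^{\circ(l)}$. Condition on $R$ and on the rows in $H$ of all the covariate matrices. For each $i$ and each covariate, the corresponding entries of $(G^*_{il})_{l\le n}$ are centered Gaussian with covariance

$$\Sigma=Y^\top\Big(\sum_{j\in T}R_jR_j^\top\Big)Y .$$

These $nb$ vectors are independent. We claim

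$$\lambda_{\min}(\Sigma)\gtrsim_p\Omega^2. \tag{15}$$

By Lemma 2(b), the middle factor is at least $(d/2)I$ with probability tending to one. The least singular value of $Y$ is at least $n^{-1/2}$ times the least distance from a column to the span of the others. It therefore suffices to show that these distances are $\gtrsim_p\sqrt kB_{m_0}$.

Let $R'$ consist of the first $m_2=\lceil m_0\ell\rceil<m_1$ columns of $R$. The variable $\|R'\|_F^2$ has mean $km_2$ and variance at most $km_2s$. Also

$$\mathbb E\|R'^\top R'\|_F^2\le m_2(k^2+ks)+m_2^2k .$$

Since $km_2\ge s\ell$, it follows that $\|R'\|_F^2=(1+o_p(1))km_2$ and $\|R'\|^2=o_p(km_2)$. The expected number of nonzero columns of $R'$ is at most $m_2\min\{1,k/s\}=O(\ell)$. So there are at most $\ell^2$ of them with probability tending to one.

Fix $l$, and let $E$ project onto the orthogonal complement of the other columns of $Y$. With probability tending to one,

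$$\|ER'\|_F^2\ge\|R'\|_F^2-n\|R'\|^2\ge km_2/2 .$$

Thus some $j\le m_2$ has $\|ER_j\|^2\ge km_2/(2\ell^2)$. This index can be chosen using only $R$ and the other markets.

The vector $\bar Z^{(l)}EY_l$ equals $a_je^{u_j^{(l)}}ER_j$ plus a vector that does not involve $u_j^{(l)}$. The lognormal density is bounded, so its norm is at least $a_j\|ER_j\|/\ell$ with probability $1-O(1/\ell)$. Hence

$$\|EY_l\|\gtrsim_pa_{m_0}\sqrt{km_0}\approx\sqrt kB_{m_0},$$

which proves (15).

*Step 3: symmetry.* Let $\eta_0=\min_{\theta\in\Theta}\theta\cdot\beta>0$ and $\lambda=2d^{-c_0}\Omega/\eta_0$. Form $G^+$ by adding $\lambda\beta$ to each $G^*_{ii}$.

At $\theta$, this addition lowers the sum along a cycle of length $L$ by $L\lambda\,\theta\cdot\beta$. On the event (14), replacing $G$ by $G^*$ changes that sum by at most $L\lambda\eta_0$. On that event, therefore, $Q_{G^+}\le Q_G$ on $\Theta$ and $Q_{G^+}\ge Q_G$ on $-\Theta$. Writing $\mathcal A=\{G:\min_\Theta Q_G<\min_{-\Theta}Q_G\}$, we obtain

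$$\Pr(G\in\mathcal A)\le\Pr(G^+\in\mathcal A)+o(1).$$

The conditional total variation distance between $G^+$ and $G^*$ is at most $\lambda\sqrt{n/\lambda_{\min}(\Sigma)}$. By (15), this tends to zero in probability.

Finally, $Q_{-G}(\theta)=Q_G(-\theta)$, so $\mathcal A$ and $-\mathcal A$ are disjoint. The law of $G^*$ is symmetric, and hence $\Pr(G^*\in\mathcal A)\le1/2$. ∎

## References

Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*. arXiv:1610.00239.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Charikar, M., Chen, K. and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science*, 312.

Chiong, K. X. and Shum, M. (2016). Random projection estimation of discrete-choice models with large choice sets. arXiv:1604.06036. Published in *Management Science* (2019), 256–271. Our references are to the 2016 version.

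Cormode, G. and Muthukrishnan, S. (2005). Summarizing and mining skewed data streams. *SIAM Conference on Data Mining*.

Fox, J. T. (2007). Semiparametric estimation of multinomial discrete-choice models using a subset of choices. *RAND Journal of Economics*, 38.

Ganguly, S., Garofalakis, M. and Rastogi, R. (2004). Processing data-stream join aggregates using skimmed sketches. *EDBT*.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7.

Larsen, K. G. and Nelson, J. (2017). Optimality of the Johnson–Lindenstrauss lemma. *FOCS*.

McFadden, D. (1978). Modelling the choice of residential location. Technical report, University of California, Berkeley.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Pakrooh, P., Pezeshki, A., Scharf, L. L., Cochran, D. and Howard, S. D. (2015). Analysis of Fisher information and the Cramér–Rao bound for nonlinear parameter estimation after compressed sensing. arXiv:1504.01081.

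Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 17.

Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Sao, P. (2026). Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155.

Shi, X., Shum, M. and Song, W. (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*, 86.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
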